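\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,array}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\Th}{\bm{\theta}}
\newcommand{\Eps}{\bm{\epsilon}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\zero}{\bm{0}}
\newcommand{\cond}{\,;\,}
\newcommand{\KSA}{s^{\mathrm{KSA}}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Kernel Score Approximation\\[.3em]
for Simulation-Based Inference}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We give a short proof of the Kernel Score Approximation (KSA) of Kong, Matchev,
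Mrenna and Shyamsundar, which expresses the score of a simulated model as a
conditional expectation that can be learned by regression. Pairing each
parameter displacement with its mirror image shows that the KSA is exactly an
averaged central difference of the likelihood, divided by an averaged
likelihood. Convergence to the score then follows from continuity, and the
leading bias follows from the quadratic approximation of an even function. The
proof covers general reflection-symmetric kernels and difference functions in
any dimension, and it bounds the remainder. We also justify the version of the
KSA with variable widths, and check the result on solvable examples.

\vspace{10pt}
\noindent\rule{\textwidth}{1pt}
\tableofcontents
\vspace{10pt}

\section{Introduction}

Many models in particle physics are available only as simulators. One can draw
an event $\x$ from the density $p(\x\cond\Th)$ at any parameter value
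$\Th=(\theta_1,\dots,\theta_d)$, but one cannot evaluate that density. The score
\begin{equation}
 \bm{s}(\x\cond\Th)\equiv\nabla_{\Th}\ln p(\x\cond\Th)
\end{equation}
must therefore be learned from samples.

Ref.~\cite{KMMS} proposed the following method. Displace $\Th$ by a small random
vector $\Eps$, simulate $\x$ at $\Th+\Eps$, and regress a normalized odd function
of $\Eps$ on $(\x,\Th)$. The ideal regressor is called the Kernel Score
Approximation (KSA). The central mathematical result of \cite{KMMS} is that the
KSA agrees with the score as the kernel narrows, with an explicit bias of second
order in the width (Section~3.2 and Appendices~C and~D.1 there). In this paper
we prove that result by a simpler route.

\subsection{Applications of the Approximation}

\noindent\textbf{Parameter estimation.} The sum of the learned scores over a
dataset approximates the gradient of its log-likelihood, and can drive a maximum
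likelihood fit. The KSA bias is the error that remains even with perfect training.

\medskip
\noindent\textbf{Kernel design.} The bias formula shows how this error depends
on the way the displacements are sampled, and so guides the choice of kernel.

\subsection{Related Derivations and Contributions of This Work}

\begin{table}[t]
\centering\small
\caption{Derivations relating a narrow parameter perturbation to the score. Here
$h$ is the width of the kernel and $\psi$ is the function being regressed.}
\label{tab:landscape}
\medskip
\begin{tabular}{L{.15\textwidth}L{.23\textwidth}L{.21\textwidth}L{.29\textwidth}}
\toprule
 & Scope & Result & Ingredients\\
\midrule
Ionides et al.\ \cite{IBAK} & Centered densities with compact support &
Error $O(h)$ for linear $\psi$; no bias formula &
Expansions of the log-likelihood and of the exponential\\
\addlinespace
Doucet et al.\ \cite{DJR} & Gaussian kernels, linear $\psi$ &
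Bias formula with remainder &
Stein's lemma; expansions of prior and posterior moments\\
\addlinespace
Kong et al.\ \cite{KMMS} & Symmetric kernels, general $\psi$ &
Bias formula, by formal expansion &
Cubic expansion in $d$ variables; list of vanishing mixed moments\\
\addlinespace
This work & Symmetric kernels, general $\psi$ &
Exact identity; bias formula with remainder &
One reflection; quadratic approximation of an even function\\
\bottomrule
\end{tabular}
\end{table}

Reading the score off the posterior mean of a perturbed parameter goes back to
iterated filtering \cite{IBK,IBAK}. Table~\ref{tab:landscape} compares the
closest derivations. The shortest known identity comes from Stein's lemma
\cite{DJR}, and related identities underlie Fisher score matching
\cite{Khoo,Sui}. These arguments differentiate the density of the kernel and use
its logarithmic derivative as the regression target. They do not apply to a
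general $\psi$, or to the discrete kernel recommended in \cite{KMMS}. The authors
of \cite{DJR} report that their earlier treatment of non-Gaussian kernels needed
considerably more intricate proofs. The only derivation we know in the
generality of \cite{KMMS} is the original one.

Our tools are classical. Symmetric difference quotients are basic to stochastic
approximation \cite{KW,Spall}, and writing them as integrals of a derivative is
Hadamard's lemma. For linear $\psi$, our formula for the numerator is the
zero-bias identity of Goldstein and Reinert \cite{GR}, in the form for
coordinate-symmetric vectors used by Goldstein \cite{Goldstein}. For other
sign-changing weights, see \cite{Dobler}. Our contribution is to apply these
devices to the KSA, with the following results.
\begin{enumerate}
 \item We write the KSA \textbf{exactly} as a ratio of two weighted averages.
 Its convergence to the score then needs no Taylor expansion.
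 \item We obtain the \textbf{bias formula} from one quadratic approximation, used
 for both averages. No cubic expansion or list of mixed moments is needed. The
 small normalizing factor cancels before anything is estimated, so for bounded
 kernels the remainder is uniform in the ratios of the widths.
 \item We prove the \textbf{variable-width version} of the KSA, which is stated
 without derivation in \cite{KMMS}.
\end{enumerate}
Section~\ref{sec:method} states the results, Section~\ref{sec:examples} gives
examples, and Section~\ref{sec:conclusions} concludes. The complete proof of the
main theorem is Appendix~\ref{app:proof}. It uses only elementary calculus and
probability, and does not depend on the other appendices.

\section{Methodology: Mirror Pairs}\label{sec:method}

\subsection{Intuition and Motivation}

Take $d=1$, let $\epsilon=\pm\lambda$ with equal probability, and write
$p_\pm=p(\x\cond\theta\pm\lambda)$. Given $\x$, the two signs have probabilities
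$p_\pm/(p_++p_-)$. Therefore
\begin{equation}
 \frac{\E[\epsilon\mid\x,\theta]}{\lambda^2}
 =\frac{(p_+-p_-)/(2\lambda)}{(p_++p_-)/2}\,.
\end{equation}
The numerator is a central difference of $p$ and the denominator is an average of
$p$, so the ratio tends to $\partial_\theta p/p$.

Any symmetric kernel is a mixture of such mirror pairs. On a single pair, any odd
function is a multiple of $\epsilon$. Changing the kernel or the odd function
thus changes only the weights given to the pairs. In $d$ dimensions, the same
holds for reflection in the coordinate of interest.

\subsection{The Approximation and Its Bias}\label{sec:theorem}

\noindent\textbf{Setup:} Fix an index $i$ and a point $(\x,\Th)$ with
$p(\x\cond\Th)>0$. Let $R_j$ reverse the sign of the $j$-th coordinate of $\Eps$.
The \emph{kernel} $K_{\Th}$ is any probability measure on $\mathbb{R}^d$ that is
invariant under every $R_j$. The \emph{difference function} $\psi_i(\Eps)$, which
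may also depend on $(\x,\Th)$, is odd in $\epsilon_i$ and even in each other
coordinate. An unconditioned $\E$ denotes an average over $\Eps\sim K_{\Th}$, and
$\E[f\cond A]$ is the part of $\E[f]$ coming from the event $A$. Assuming that
$\E[\epsilon_i\psi_i]$ is finite and nonzero, define
\begin{equation}
 q(\Eps)\equiv\frac{p(\x\cond\Th+\Eps)}{p(\x\cond\Th)}\,,\qquad
 y(\Eps)\equiv\frac{\psi_i(\Eps)}{\E[\epsilon_i\psi_i]}\,,\qquad
 W(\Eps)\equiv\epsilon_i\,y(\Eps)\,.
\end{equation}
Here $y$ is the regression target. The weight $W$ is invariant under every $R_j$
and has $\E[W]=1$. It may take negative values.

Training data are generated by drawing $\Th$ from a prior $\pi$, then $\Eps$ from
$K_{\Th}$, then $\x$ from $p(\,\cdot\cond\Th+\Eps)$. The KSA is the conditional
mean of $y$, which by Bayes' rule is
\begin{equation}\label{eq:def}
 \KSA_i\equiv\E[\,y\mid\x,\Th\,]=\frac{\E[yq]}{\E[q]}\,.
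\end{equation}
We assume that this is defined, i.e., $0<\E[q]<\infty$ and $\E[|y|q]<\infty$.

\medskip
\noindent\textbf{Narrow kernels:} Ref.~\cite{KMMS} asks informally for a narrow
kernel with rapidly decaying tails. To make this precise, fix $\rho>0$, and
call $q$ \emph{locally $C^k$} if it is $C^k$ on a neighborhood of the ball
$|\Eps|\le\rho$. A family of pairs $(K_{\Th},\psi_i)$ indexed by a width $h\to0$
is \emph{narrow of order $m$} if
\begin{equation}\label{eq:narrow}
 \E\big[(1+|W|)\,(1+|\Eps/h|^m)\big]=O(1)\,,\qquad
 \E\big[(1+|y|)\,q\cond|\Eps|>\rho\big]=O(h^m)\,.
\end{equation}
The first condition says that the width is of order $h$. The second says that
distant displacements contribute little to \eqref{eq:def}.

For kernels supported in $|\Eps|\le h$, both conditions reduce to $\E|W|=O(1)$.
This is automatic if $\epsilon_i\psi_i\ge0$, since then $\E|W|=1$. It is also
automatic if the coordinates of a fixed pair $(K_{\Th},\psi_i)$ are rescaled,
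since $\E|W|$ does not change. Unbounded kernels are illustrated in
Section~\ref{sec:examples}.

\medskip
\noindent\textbf{Result:} Define the central difference
\begin{equation}\label{eq:D}
 D(\Eps)\equiv\frac{q(\Eps)-q(R_i\Eps)}{2\epsilon_i}\,.
\end{equation}
Where $\epsilon_i=0$, set $D=\partial_iq$ if this derivative exists, and $D=0$
otherwise. Note that $q(\zero)=1$ and $\partial_iq(\zero)=s_i$. Following
\cite{KMMS}, write $U_{jj}\equiv\partial_j^2q(\zero)$ and
$V_{ijj}\equiv\partial_i\partial_j^2q(\zero)$.

\begin{theorem}[Kernel Score Approximation]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] At any width, and with no smoothness assumption,
\begin{equation}\label{eq:exact}
 \boxed{\quad\KSA_i=\frac{\E[WD]}{\E[q]}\quad}
\end{equation}
\item[(b)] If $q$ is locally $C^1$ and the family is narrow of order $2$, then
$\KSA_i\to s_i$ as $h\to0$.
\item[(c)] Let $m\in\{2,3,4\}$. If $q$ is locally $C^{m+1}$ and the family is
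narrow of order $m$, then $\KSA_i=s_i+B_i+O(h^m)$, where
\begin{equation}\label{eq:bias}
 \boxed{\quad B_i\equiv\frac{V_{iii}}{6}\,\E[W\epsilon_i^2]
 +\sum_{j\ne i}\frac{V_{ijj}}{2}\,\E[W\epsilon_j^2]
 -\frac{s_i}{2}\sum_{j=1}^dU_{jj}\,\E[\epsilon_j^2]=O(h^2)\quad}
\end{equation}
\end{enumerate}
\end{theorem}

Since $\E[W\epsilon_j^2]=\E[\epsilon_i\epsilon_j^2\psi_i]/\E[\epsilon_i\psi_i]$,
eq.~\eqref{eq:bias} is term for term the bias formula of \cite{KMMS}. The case
$m=3$ corresponds to the four derivatives used there. The proof is in
Appendix~\ref{app:proof}.

\subsection{Version with Variable Widths}

Section~3.4 of \cite{KMMS} describes a variant in which the event is simulated
first. Let $\odot$ and $\oslash$ denote componentwise multiplication and
division. Draw $\Th'\sim\pi$, then $\x\sim p(\,\cdot\cond\Th')$, and draw $\uu$
independently from a fixed reflection-invariant kernel $K$. Set
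\begin{equation}
 \Eps=h\,\Lam(\Th')\odot\uu\,,\qquad \Th=\Th'-\Eps\,,\qquad
 \vv=\Eps\odot\Lam(\Th)\oslash\Lam(\Th')=h\,\Lam(\Th)\odot\uu\,.
\end{equation}
The positive widths $\Lambda_j$ may also depend on $\x$. Build $y$ and $W$ as
above, using as kernel the law of $h\Lam(\Th)\odot\uu$ for $\uu\sim K$ and fixed
$(\x,\Th)$. With the sample weight $\omega=\pi(\Th)/\pi(\Th')$, the variant is
\begin{equation}\label{eq:alt}
 s_i^{\mathrm{alt}}\equiv
 \frac{\E\big[\,\omega\,y(\vv)\,\Lambda_i(\Th)/\Lambda_i(\Th')\ \big|\ \x,\Th\big]}
      {\E[\,\omega\mid\x,\Th\,]}\,.
\end{equation}

\begin{corollary}\label{cor:alt}
Suppose that $K$ has bounded support, $\E|W|=O(1)$, and $\Lam$ is bounded.
Suppose also that, near $\Th$, the prior is positive, $\Lam$ is $C^4$, and
$p(\x\cond\cdot\,)$ is $C^3$. Then $s_i^{\mathrm{alt}}=s_i+O(h^2)$.
\end{corollary}

The proof, a change of variables, is in Appendix~\ref{app:alt}.

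\section{Examples and Results}\label{sec:examples}

\noindent\textbf{1.~~The second-order rate is sharp.} Let $\x$ be normal with mean
$\Th$ and unit covariance. Then $\bm{s}=\x-\Th$ and
$q(\Eps)=\exp(\bm{s}\cdot\Eps-|\Eps|^2/2)$, so
\[
 U_{jj}=s_j^2-1\,,\qquad V_{iii}=s_i^3-3s_i\,,\qquad
 V_{ijj}=s_iU_{jj}\quad(j\ne i)\,.
\]
Take $\psi_i=\epsilon_i$. For two product kernels, \eqref{eq:def} can be evaluated
in closed form:
\begin{center}
\begin{tabular}{lcc}
\toprule
Kernel & Exact $\KSA_i$ & $B_i$ from \eqref{eq:bias}\\
\midrule
Delta, $\epsilon_j=\pm\lambda_j$ & $\tanh(\lambda_is_i)/\lambda_i$ & $-\lambda_i^2s_i^3/3$\\
Gaussian, with variances $\lambda_j^2$ & $s_i/(1+\lambda_i^2)$ & $-\lambda_i^2s_i$\\
\bottomrule
\end{tabular}
\end{center}
In both rows, $B_i$ is the second-order term of the exact answer.

\medskip
\noindent\textbf{2.~~Unbounded kernels are covered.} Let $\Eps=h\uu$ and
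$\psi_i(\Eps)=\phi(\uu)$, with $\phi$ and the law of $\uu$ fixed. Suppose that
$q(\Eps)\le Ce^{C|\Eps|}$ and that $\E[(1+|\phi|)e^{a|\uu|}]<\infty$ for some
$a>0$. The first expectation in \eqref{eq:narrow} is then finite and independent
of $h$. For $h\le a/(2C)$, the second is $O(h^{-1}e^{-a\rho/(2h)})$. The family
is therefore narrow of every order.

\medskip
\noindent\textbf{3.~~The condition on $W$ cannot be dropped.} Let $d=1$, let
$\epsilon$ be uniform on $\{\pm h,\pm2h\}$, and let $\psi$ be odd with $\psi(h)=2$
and $\psi(2h)=h^2-1$. If $q=1+\epsilon^3$ near $0$, then $s=0$, $D=\epsilon^2$ and
$\E[q]=1$. Eq.~\eqref{eq:exact} gives $\KSA=4h^2-3$, which does not tend to $0$.
Thus \eqref{eq:narrow} must exclude near-cancellation in $\E[\epsilon\psi]$, and
it does so through $\E|W|$.

\section{Conclusions and Outlook}\label{sec:conclusions}

The KSA is a weighted average of central differences of the likelihood, divided
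by an average of the likelihood. This identity reduces its convergence to
continuity, and its bias to the curvature of two functions at the origin. The
same argument handles variable widths. Short proofs of two auxiliary results of
\cite{KMMS}, on the choice of kernel and on latent information, are recorded in
Appendices~\ref{app:choice} and~\ref{app:latent}.

Like the original statement, Theorem~\ref{thm:main} concerns the ideal regressor
at a given $(\x,\Th)$. Combining it with bounds on the training error would be a
natural next step toward choosing the width for a given simulation budget.

\appendix

\section{Derivation of the Kernel Score Approximation}\label{app:proof}

\subsection*{Proof of (a)}
The reflection $R_i$ preserves the kernel and reverses the sign of $y$. Hence
\begin{equation}\label{eq:pair}
 \E[yq]=\E\Big[y(\Eps)\,\frac{q(\Eps)-q(R_i\Eps)}{2}\Big]=\E[WD]\,.
\end{equation}
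Divide by $\E[q]$.\qed

\subsection*{Proof of (b)}
On the ball $|\Eps|\le\rho$, the fundamental theorem of calculus gives
\begin{equation}\label{eq:ftc}
 D(\Eps)=\frac12\int_{-1}^1(\partial_iq)(\epsilon_1,\dots,t\epsilon_i,\dots,\epsilon_d)\,dt\,.
\end{equation}
So $D$ is continuous there, with $D(\zero)=s_i$.

Both averages in \eqref{eq:exact} have the form $\E[wg]$, with $(w,g)=(W,D)$ or
$(1,q)$. In each case $w$ is reflection invariant and $\E[w]=1$. Since
$|WD|\le|y|\,(q+q\circ R_i)/2$, condition \eqref{eq:narrow} gives
\begin{equation}\label{eq:wg}
 \E\big[|w|(1+|\Eps/h|^m)\big]=O(1)\,,\qquad
 \E\big[|wg|\cond|\Eps|>\rho\big]=O(h^m)\,.
\end{equation}
Take $m=2$ and $0<\delta\le\rho$. By Markov's inequality,
$\E[|w|\cond|\Eps|>\delta]=O(h^2/\delta^2)$. As $g$ is bounded on the ball,
\[
 \big|\E[wg]-g(\zero)\big|\le\E|w|\,\sup_{|\Eps|\le\delta}|g(\Eps)-g(\zero)|+O(h^2/\delta^2)\,.
\]
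Let $h\to0$ and then $\delta\to0$. This gives $\E[WD]\to s_i$ and $\E[q]\to1$.\qed

\subsection*{Proof of (c)}
By \eqref{eq:ftc}, both choices of $g$ are now locally $C^m$. Let $\bar g$ be the
average of $g$ over all sign changes of the coordinates. Then $\E[wg]=\E[w\bar g]$.
The function $\bar g$ is even in each coordinate, so its Taylor expansion has only
even powers of each coordinate. Since $2\le m\le4$,
\[
 \Big|\bar g(\Eps)-g(\zero)-\frac12\sum_j\partial_j^2g(\zero)\,\epsilon_j^2\Big|
 \le C|\Eps|^m+|\bar g(\Eps)|\,\mathbf{1}_{|\Eps|>\rho}\,.
\]
Inside the ball this is Taylor's theorem. Outside, it holds because the quadratic
polynomial is itself $O(|\Eps|^m)$. Multiply by $|w|$ and average. By symmetry,
the last term contributes at most $\E[|wg|\cond|\Eps|>\rho]$, so \eqref{eq:wg}
yields
\begin{equation}\label{eq:avg}
 \E[wg]=g(\zero)+\frac12\sum_j\partial_j^2g(\zero)\,\E[w\epsilon_j^2]+O(h^m)\,,
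\end{equation}
and the sum is $O(h^2)$. Differentiating \eqref{eq:ftc} gives
$\partial_j^2D(\zero)=V_{ijj}$ for $j\ne i$, and $\partial_i^2D(\zero)=V_{iii}/3$
because the mean of $t^2$ on $[-1,1]$ is $1/3$. Insert the two instances of
\eqref{eq:avg} into \eqref{eq:exact} and use
\[
 \frac{s_i+a+O(h^m)}{1+b+O(h^m)}=s_i+a-s_ib+O(h^m)
 \qquad\text{for }a,b=O(h^2)\,.
\]
The term $a-s_ib$ is $B_i$.\qed

\section{Derivation of the Variable-Width Version}\label{app:alt}

Fix $\x$ and $\Th$. The map
$\Eps\mapsto\vv=\Eps\odot\Lam(\Th)\oslash\Lam(\Th+\Eps)$ does not depend on $h$,
fixes $\zero$, and has the identity as its derivative there. It therefore has a
$C^4$ local inverse $\bm{e}$. Since $\Lam$ and $\uu$ are bounded, $\Eps=O(h)$. For
small $h$, each $\uu$ thus determines exactly one displacement, $\Eps=\bm{e}(\vv)$.

For fixed $\uu$, the change of variables from $\Th'$ to
$\Th=\Th'-h\Lam(\Th')\odot\uu$ multiplies densities by
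\[
 J(\Eps)=1\Big/\det\big[\delta_{jk}-\epsilon_j\,\partial_k\ln\Lambda_j(\Th+\Eps)\big]_{jk}\,,
 \qquad J(\zero)=1\,,\quad \partial_iJ(\zero)=\partial_i\ln\Lambda_i(\Th)\,.
\]
Multiplied by $\omega$, the joint law of $(\x,\Th,\uu)$ becomes
$\pi(\Th)\,p(\x\cond\Th)\,q(\Eps)J(\Eps)\,d\x\,d\Th\,K(d\uu)$. Consequently,
with averages taken over $\uu\sim K$,
\[
 s_i^{\mathrm{alt}}=\frac{\E[y(\vv)f(\vv)]}{\E[g(\vv)]}\,,\qquad
 g\equiv(qJ)\circ\bm{e}\,,\qquad
 f(\vv)\equiv g(\vv)\,\frac{\Lambda_i(\Th)}{\Lambda_i(\Th+\bm{e}(\vv))}\,.
\]
Both $f$ and $g$ are $C^3$ near $\zero$, and $g(\zero)=1$. The ratio of widths
cancels the Jacobian in the one derivative that matters:
\[
 \partial_if(\zero)=s_i+\partial_i\ln\Lambda_i(\Th)-\partial_i\ln\Lambda_i(\Th)=s_i\,.
\]
Eqs.~\eqref{eq:pair}, \eqref{eq:ftc} and \eqref{eq:avg} did not use the fact that
$q$ is a likelihood ratio. Applied with $m=2$, they give $\E[yf]=s_i+O(h^2)$ and
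$\E[g]=1+O(h^2)$. This proves Corollary~\ref{cor:alt}.\qed

\section{Choice of Kernel and Difference Function}\label{app:choice}

We use the criterion of \cite[Appendix~D]{KMMS}. It fixes the leading-order target
variances $C_i\equiv\E[y^2]$, one for each component. It then minimizes the kernel
moments in the last term of \eqref{eq:bias}, followed by those in the other terms.

By the Cauchy--Schwarz inequality,
$1=\E[\epsilon_iy]^2\le\E[\epsilon_i^2]\,C_i$. Equality holds exactly when
$y\propto\epsilon_i$ almost surely, so the linear difference function is optimal.
For this choice,
\[
 \E[W\epsilon_i^2]=\frac{\E[\epsilon_i^4]}{\E[\epsilon_i^2]}\ge\E[\epsilon_i^2]=\frac1{C_i}\,,
\]
with equality exactly when $|\epsilon_i|$ is constant. Equality for every $i$
singles out the delta kernel. For the product kernels considered in \cite{KMMS},
the remaining moments $\E[W\epsilon_j^2]=1/C_j$, $j\ne i$, are already fixed. This
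recovers the recommendation made there. Symmetric two-point perturbations were
found earlier to be optimal in stochastic approximation \cite{SS}.

\section{Losses with Latent Information}\label{app:latent}

The variance reduction in \cite[Appendix~A]{KMMS} is independent of the KSA. It is
an instance of the Rao--Blackwell argument, and needs only one conditioning. Let
$\ell\in\{0,1\}$ be a fair label independent of $(\Th_0,\Th_1)$. Draw an event and
its latent variables from $p_{\rm lat}(\x,\z\cond\Th_\ell)$, and put
\[
 Z=(\x,\z,\Th_0,\Th_1)\,,\qquad
 r_{\rm lat}=\frac{p_{\rm lat}(\x,\z\cond\Th_0)}{p_{\rm lat}(\x,\z\cond\Th_1)}\,.
\]
For functions $f,g$ of $Z$ with $\ell f+g$ square integrable, Bayes' rule gives
$\E[\ell f+g\mid Z]=f/(1+r_{\rm lat})+g$. A conditional expectation has the same
mean as the original variable and no larger variance, both unconditionally and
given $(\x,\Th_0,\Th_1)$. The derivative of a loss
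$\mathcal{L}_1(Z)+\ell\,\mathcal{L}_2(Z)$ with respect to a network weight has the
form $\ell f+g$. Replacing $\ell$ by $1/(1+r_{\rm lat})$ therefore preserves the
mean of that derivative and cannot increase its variance.

\end{document}
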